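\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\Poisson}{Poisson}

\title{Stability and Inference of Poisson Autoregressive Networks\\ with Excitation and Inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a log-linear Poisson autoregression, the count at each node of a network has a rate that is the exponential of a linear function of past counts. The model is standard for neural spike trains. Because excitation can make the counts diverge, its estimation theory has either excluded excitatory connections or altered the model. This paper treats the unaltered model with weights of both signs, assuming only that no node excites two targets with exactly the same weight. We first determine which networks are stable. The process is either uniformly ergodic or grows almost surely like a tower of exponentials, and a finite rule involving only the signs and the ordering of the weights decides which. We then determine which weights can be learned from one trajectory, stable or not. The weight from $j$ to $m$ is consistently estimable exactly when activity at $j$ is followed by activity at $m$ infinitely often. With $M$ nodes, in-degree $\rho$ and $T$ observations, $N$ such coincidences give a confidence interval of length of order $\sqrt{\rho\log(MT)/N}$. For fully connected networks the stability rule extends to any number of lags. It implies that a random network of excitatory and inhibitory neurons is stable with probability exactly equal to the fraction of inhibitory neurons.
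\end{abstract}

\section{Excitation in Poisson Autoregressive Networks}

Suppose that an experimenter counts the spikes of many neurons in successive time bins and fits a Poisson regression of each count on the preceding ones \cite{truccolo,pillow}. Some fitted weights will be positive, because neurons excite one another. Under the exponential link a large count then produces an exponentially larger one, and simulations from fitted models often show runaway firing \cite{gerhard,chen}. The experimenter needs to know: \emph{which networks of excitatory and inhibitory connections are stable, and when has a given connection been observed well enough to be trusted?}

For a single node with one lag it has long been understood that a positive coefficient is incompatible with stationarity \cite{zeger}. The time series literature usually avoids the difficulty by regressing on $\log(1+X)$ instead of $X$ \cite{fokianos,fokianos2}. For the related Hawkes processes, the classical stability conditions are sufficient ones and concern Lipschitz links \cite{bremaud}. Inhibition is known to stabilize certain two-population models \cite{raad}, but exact criteria are scarce. For the rectified linear link there is an almost complete characterization for one node with two lags \cite{costa}, and the problem for continuous-time networks is undecidable \cite{baeumer}. For the exponential link, \cite{gerhard} gives an approximate diagnostic and \cite{bielecki} proves sufficient conditions for one neuron in continuous time. We know of no earlier necessary and sufficient condition for signed networks of arbitrary size.

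The closest work, and our starting point, is that of Hall, Raskutti and Willett \cite{hall}. For a network with $M$ nodes and $s$ edges observed for $T$ steps, they bound the squared error of a penalized likelihood estimator by $s\log^6(MT)/T$ times a factor exponential in the in-degree. They require every weight to be non-positive, and they ask whether the Poisson model can accommodate stimulatory interactions. Mark, Raskutti and Willett \cite{mark} admit positive weights by clipping the counts, which changes the model and makes the bounds depend exponentially on the clipping level. Observation times logarithmic in $M$ have also been obtained for Hawkes networks \cite{linker}.

The unclipped model is difficult even when it is stable. A network consisting of a path of two excitatory edges already has counts with infinite mean, and each further edge adds an exponential to the tails. Arguments for learning without mixing typically pay for the logarithm of the largest eigenvalue of the Gram matrix \cite{laiwei,simchowitz}, and here that logarithm can exceed every power of $T$. We exploit a different feature of large counts. Their Poisson fluctuations are also large, so after one more exponential any two large counts are far apart. The dynamics at infinity therefore act only on the \emph{ranking} of the nodes. The resulting finite map plays the part that a fluid limit plays for queueing networks \cite{dai}.

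Our main contributions are the following:
\begin{itemize}
\item A necessary and sufficient condition for stability, for every network size and every pattern of signs and zeros (Theorem~\ref{thm:stab}), and for almost every model with any number of lags (Theorem~\ref{thm:lags}).
\item Finite-sample confidence intervals for all weights, with no stability, mixing, moment or eigenvalue assumption. Their lengths are controlled by an observable count and depend polynomially on the in-degree (Theorem~\ref{thm:conf}).
\item An exact description of the weights that can be learned from one trajectory (Theorem~\ref{thm:learn}).
\item A sample complexity bound logarithmic in $M$ for stable signed networks (Corollary~\ref{cor:sparse}).
\end{itemize}
Section~\ref{sec:form} defines the model and the estimator. Section~\ref{sec:main} states the results and applies them to two families of networks. Section~\ref{sec:proofs} contains the proofs, Section~\ref{sec:disc} discusses their scope, and auxiliary arguments are in the appendix.

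\section{Problem Formulation}
\label{sec:form}

Let $X_0\in\mathbb{Z}_+^M$ be an arbitrary initial state, and let $\F_t$ be generated by $X_0,\dots,X_t$. Given $\F_{t-1}$, the coordinates of $X_t$ are independent, with
\begin{equation}
\label{eq:model}
X_{t,m}\sim\Poisson(e^{\theta_{t,m}}),\qquad \theta_t=\nu+AX_{t-1}.
\end{equation}
Both $\nu\in\mathbb{R}^M$ and $A\in\mathbb{R}^{M\times M}$ are unknown. Node $j$ is a \emph{parent} of $m$ if $A_{mj}\ne0$, and $j=m$ is allowed. Quantitative statements use three numbers, which exist for every network:
\begin{itemize}
\item an integer $\rho\in[1,M]$ that bounds the number of parents of each node;
\item an integer $b\ge1$ that bounds all $|\nu_m|$ and $|A_{mj}|$;
\item a lower bound $\beta\in(0,1]$ on the nonzero $|A_{mj}|$ and on the gaps between unequal positive entries of a column.
\end{itemize}
We observe $X_0,\dots,X_T$ and count the \emph{coincidences}
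\[
N_{mj}=N_{mj}(T)=\#\{1\le t<T:\ X_{t,j}\ge1,\ X_{t+1,m}\ge1\}.
\]

The estimator treats each row separately. Fix $m$, and for $1\le t<T$ write $Y_t=X_{t+1,m}$ and $Z_t=(1,X_t)$, with coordinates indexed by $0,\dots,M$. The true parameter is $w=(\nu_m,A_{m1},\dots,A_{mM})$, and the log-likelihood of a candidate $v$ at time $t$ is, up to a constant,
\[
\LL_t(v)=Y_t\,v^\top Z_t-e^{v^\top Z_t}.
\]
Time $t$ is \emph{active} if $Y_t\ge1$. Let $S(v)=\{k\ge1:v_k\neq0\}$ and $\mathcal{V}=\{v\in[-b,b]^{M+1}:|S(v)|\le\rho\}$. For $\delta\in(0,1)$ put
\[
n=\Big\lceil\frac{1000\,MTb}{\beta\delta}\Big\rceil,\qquad B=n^{200},\qquad \mathcal{G}=\mathcal{V}\cap n^{-210}\mathbb{Z}^{M+1},\qquad \Lambda=3\log(n|\mathcal{G}|).
\]
Thus $\Lambda=O(\rho\log n)$. The exponents are chosen for convenience. For $u\in\mathcal{G}$ and a set of nodes $S$, let
\[
\mathcal{T}(u,S)=\{1\le t<T:\ e^{u^\top Z_t}\le n^6\text{ and }X_{t,k}\le B\text{ for all }k\in S(u)\cup S\}.
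\]
The confidence set $\mathcal{C}_m$ consists of all $v\in\mathcal{V}$ such that
\begin{itemize}
\item[(C1)] $|v^\top Z_t-\log Y_t|\le n/\sqrt{Y_t}$ for every active $t$;
\item[(C2)] $X_{t,k}\le n^8(1+\log Y_t)^2$ for every active $t$ and every $k\in S(v)$;
\item[(C3)] $\sum_{t\in\mathcal{T}(u,S(v))}\big(\LL_t(u)-\LL_t(v)\big)\le\Lambda$ for every $u\in\mathcal{G}$.
\end{itemize}
Condition (C3) is a likelihood ratio test on the observations of moderate size. Condition (C1) reads a very large response as a nearly exact linear equation. Condition (C2) expresses that a very large parent should either silence its target or make it very large. We take row $m$ of the estimate $\widehat{A}$ from any element of $\mathcal{C}_m$, or set it to zero if $\mathcal{C}_m$ is empty.

\section{Main Results}
\label{sec:main}

We make one assumption on the network.

\begin{assumption}
\label{as}
In each column of $A$, the positive entries are distinct.
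\end{assumption}

This holds for all inhibitory networks, and for almost all weights with any prescribed pattern of signs and zeros. Section~\ref{sec:ties} shows what can happen without it.

A \emph{ranking} is a sequence $\sigma$ of distinct nodes, possibly empty. It should be thought of as listing the very large counts in decreasing order. The \emph{driver} of a node $m$ is the first of its parents to appear in $\sigma$. We say that $\sigma$ \emph{excites} $m$ if the weight from the driver is positive and \emph{silences} $m$ if it is negative. If $m$ has no parent in $\sigma$, it is \emph{free}. Define a new ranking by
\begin{quote}
$\Phi\sigma$ = the excited nodes, sorted by the position of their driver in $\sigma$, and by decreasing weight when they share a driver.
\end{quote}
The map $\Phi$ is \emph{nilpotent} if for some $h$ every ranking $\sigma$ has $\Phi^h\sigma=\emptyset$. The least such $h$ is the \emph{depth} of the network. Let $\log^*x$ be the number of logarithms needed to bring $x$ down to at most $1$.

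\begin{theorem}
\label{thm:stab}
Under Assumption~\ref{as}, the following hold for every $\nu$.
\begin{enumerate}
\item If $\Phi$ is nilpotent, the process is uniformly ergodic. That is, there are a stationary law $\pi$ and constants $C,c>0$ with $\sup_x\|\Prob_x(X_t\in\cdot)-\pi\|_{TV}\le Ce^{-ct}$.
\item If $\Phi$ is not nilpotent, there is no stationary law. From every initial state, almost surely,
\[
\log^*\|X_t\|_\infty=t+O(1).
\]
\end{enumerate}
\end{theorem}

Stability therefore does not depend on $\nu$ or on the sizes of the inhibitory weights, and it is unchanged when a column of $A$ is multiplied by a positive number. For instance, let node 1 excite itself with weight $a$ and node 2 with weight $a'\neq a$, and let node 2 inhibit node 1. If $a'>a$, then $\Phi$ sends both $(1)$ and $(1,2)$ to $(2,1)$, then to $(2)$, and then to $\emptyset$. The network is stable however weak the inhibition is. If $a'<a$, then $(1,2)$ is a fixed point, and the network explodes however strong the inhibition is.

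The next theorem covers both cases at once. Write $\kappa_{mj}=e^{|A_{mj}|/2}$.

\begin{theorem}
\label{thm:conf}
There is an absolute constant $C$ with the following property. Under Assumption~\ref{as}, for every initial state, $T\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$ and simultaneously for all $m$:
\begin{enumerate}
\item the true parameter of row $m$ belongs to $\mathcal{C}_m$;
\item for every $j$ with $N_{mj}\ge C\kappa_{mj}\rho^4$ and every $v\in\mathcal{C}_m$,
\[
\min\{1,(v_j-A_{mj})^2\}\le C\kappa_{mj}\,\frac{\rho\log n}{N_{mj}}.
\]
\end{enumerate}
\end{theorem}

The sizes of the counts do not appear in this bound, and $b$ and $\beta$ enter only through $\log n$. With $\delta/T^2$ in place of $\delta$ it holds for all $T\ge 2$ at once, so recording can stop when the intervals are short enough. Coincidences are also necessary.

\begin{theorem}
\label{thm:learn}
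Fix $m$, $j$ and the initial state, and let $\mathcal{N}$ be the event that $N_{mj}(T)$ stays bounded as $T\to\infty$.
\begin{enumerate}
\item Under Assumption~\ref{as}, almost surely on $\mathcal{N}^c$ we have $\liminf N_{mj}(T)/T>0$, and an estimator that needs no knowledge of $\rho,b,\beta$ satisfies $|\widehat{A}_{mj}-A_{mj}|=O(\sqrt{\log T/T})$. If $\Phi$ is nilpotent or $A$ has no negative entry, then $\Prob(\mathcal{N})=0$.
\item Fix all parameters except $a=A_{mj}$, and let $\Prob_a$ be the law of the infinite trajectory. The restriction of $\Prob_a$ to $\mathcal{N}$ is absolutely continuous with respect to $\Prob_{a'}$ for every $a'<a$. Consequently, any sequence of estimators $\tilde a_T$ has $\Prob_a(\mathcal{N}\cap\{\tilde a_T\to a\})=0$ for all but countably many $a$.
\end{enumerate}
\end{theorem}

\subsection{Example 1: Sparse Stable Networks}

Inhibitory networks are those of depth one. If every excitatory path has fewer than $h$ edges, the depth is at most $h$. The stable two-node network above has depth three despite its excitatory loop.

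\begin{corollary}
\label{cor:sparse}
Suppose that Assumption~\ref{as} holds and the depth is at most $h$. There are $C_1,C_2$ depending only on $\rho,b,\beta,h$ such that, for $T\ge C_1\log(2M/\delta)$, with probability at least $1-2\delta$,
\[
\max_{m,j}\,(\widehat{A}_{mj}-A_{mj})^2\le C_2\,\frac{\log(MT/\delta)}{T}.
\]
On this event, discarding the entries of $\widehat{A}$ smaller than $\beta/2$ in absolute value recovers the signed graph and leaves a squared Frobenius error of at most $C_2\|A\|_0\log(MT/\delta)/T$.
\end{corollary}

This answers the question in \cite{hall} about stimulatory interactions without altering the model.

\subsection{Example 2: Fully Connected Networks with Several Lags}

When no weight vanishes, only the largest count matters, and we can allow any memory length $q$. Replace the linear predictor in \eqref{eq:model} by $\theta_t=\nu+\sum_{r=1}^qA^{(r)}X_{t-r}$. For a node $j$, find the smallest $r$ such that column $j$ of $A^{(r)}$ has a positive entry, and let $f(j)$ be the row of the largest entry in that column. Thus $f(j)$ is the node that $j$ excites first and most strongly. If $j$ excites no node, $f(j)$ is undefined.

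\begin{theorem}
\label{thm:lags}
Suppose that in each column of each $A^{(r)}$ the entries are nonzero and distinct, as is true for Lebesgue-almost all parameters. The Markov chain $(X_t,\dots,X_{t-q+1})$ is uniformly ergodic if $f$ has no cycle, and transient if $f$ has a cycle. Fixed points count as cycles.
\end{theorem}

\begin{corollary}
\label{cor:dale}
Let $M_I$ of the nodes have only negative outgoing weights and the others only positive ones. Let the magnitudes of all $qM^2$ weights be independent draws from one continuous distribution on $(0,\infty)$. Then the network is stable with probability exactly $M_I/M$.
\end{corollary}

Indeed, $f$ is then a uniformly random map from the $M-M_I$ excitatory nodes to all $M$ nodes. It has no cycle exactly when it is a forest rooted at the inhibitory nodes. By Cayley's formula \cite{takacs} there are $M_IM^{M-M_I-1}$ such forests among the $M^{M-M_I}$ maps.

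\section{Proofs}
\label{sec:proofs}

We use two elementary facts, Lemmas~\ref{lem:pois} and~\ref{lem:count} of the appendix. The letter $c$ denotes a positive constant that does not depend on the initial state and may change from line to line.

\subsection{Proof of Theorem \ref{thm:stab}}

We first show that a large rate is unlikely to be close to any other rate. Put $\theta_{t,0}=0$.

\begin{lemma}
\label{lem:ties}
Let $t\ge2$, $1\le k\le M$, $0\le l\le M$, $l\ne k$, $L\ge2b$ and $W\ge1$. For every $\F_{t-2}$-measurable $\xi$,
\[
\Prob\big(\theta_{t,k}\ge L,\ |\theta_{t,k}-\theta_{t,l}-\xi|\le W\big)\le\frac{3\rho W}{\beta}\sqrt{\frac{2\rho b}{L}}.
\]
\end{lemma}

\begin{proof}
If $\theta_{t,k}\ge L$, then $X_{t-1,p}\ge L/(2\rho b)$ for one of the at most $\rho$ nodes $p$ with $A_{kp}>0$. Fix $p$ and condition on $\F_{t-2}$ and on the other coordinates of $X_{t-1}$. By Assumption~\ref{as}, $\theta_{t,k}-\theta_{t,l}$ is an affine function of $X_{t-1,p}$ whose slope is at least $\beta$ in absolute value. The event therefore allows at most $3W/\beta$ values of $X_{t-1,p}$. By Lemma~\ref{lem:pois}, each has probability at most $\sqrt{2\rho b/L}$.
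\end{proof}

Put $K=\lceil8\rho b/\beta\rceil$ and $g(R)=e^{\beta R/4}$. Fix an integer $R_0\ge\max(K,20M)$ such that $g(R)\ge2R$ for all $R\ge R_0$. A state $x$ has \emph{shape} $(\sigma,R)$ if every node $j$ of $\sigma$ satisfies $x_j\ge R$, and $x_j\ge Kx_l$ whenever $l$ follows $j$ in $\sigma$ or lies outside $\sigma$. A step from such a state is \emph{regular} if the next state has shape $(\Phi\sigma,g(R))$ and vanishes at the nodes silenced by $\sigma$. In a sequence of regular steps, the pair $(\sigma,R)$ is updated in this way at each step.

\begin{lemma}
\label{lem:prop}
Condition on $\F_t$, and suppose that $X_t$ has shape $(\sigma,R)$ with $R\ge R_0$.
\begin{enumerate}
\item All later steps are regular with probability at least $1-5M/R\ge3/4$.
\item Suppose also that $X_t\le U$ outside $\sigma$, and prescribe an integer in $[0,R/K]$ for each free node. With probability at least $c(U,R,M,\rho,b)>0$, the next step is regular and the free nodes take the prescribed values.
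\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=X_t$, $\theta=\theta_{t+1}$ and $g=g(R)$. If $j$ is in $\sigma$ and $m$ has no parent before $j$, then
\begin{equation}
\label{eq:dom}
|\theta_m-A_{mj}x_j|\le b+\rho bx_j/K\le\beta x_j/4.
\end{equation}
Hence excited nodes have $e^{\theta_m}\ge g^3$ and silenced nodes have $e^{\theta_m}\le g^{-3}$. Let $m$ be excited with driver $j$. If $l$ is free or follows $m$ in $\Phi\sigma$, then $l$ has no parent before $j$ and $A_{lj}\le A_{mj}-\beta$. So \eqref{eq:dom} gives $e^{\theta_m}\ge g^2e^{\theta_l}$. This inequality also holds when $l$ is silenced.

By the Markov and Chebyshev inequalities, except with probability $5M/g$, we have $X_{t+1,l}\le ge^{\theta_l}$ for all $l$ and $X_{t+1,m}\ge e^{\theta_m}/2$ for all excited $m$. Since $g\ge2K$, the step is then regular. As $R$ at least doubles at each step, the failure probabilities sum to at most $5M/R$.

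In part 2, free nodes have $|\theta_l|\le b+\rho bU$, so they take the prescribed values with probability bounded below. Independently, with probability at least $3/4$, the other nodes meet the requirements of a regular step among themselves. The requirements involving free nodes then hold because $g\ge R$.
\end{proof}

The next lemma says that every initial state acquires a shape after two steps.

\begin{lemma}
\label{lem:enter}
Let $\epsilon\in(0,1)$, $R\ge R_0$ and $h\ge0$. There is a $U$, depending only on $\epsilon,R,h,M,\rho,b,\beta$, such that from every initial state the following holds with probability at least $1-\epsilon$. For some ranking $\tau$ and all $0\le s\le h$, the state $X_{2+s}$ has shape $(\Phi^s\tau,R)$ and is at most $U$ outside $\Phi^s\tau$.
\end{lemma}

\begin{proof}
Increase $R$ so that $5M/R\le\epsilon/4$. Put $D=4M(h+1)/\epsilon$ and $W=\log(2KD)$. By Markov's inequality, except with probability $\epsilon/4$, we have $X_{t,l}\le De^{\theta_{t,l}}$ for all $l$ and $2\le t\le h+2$.

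By Lemma~\ref{lem:ties} and Chebyshev's inequality we can choose $L$ so that, except with probability $\epsilon/2$, every $k$ with $\theta_{2,k}\ge L$ satisfies
\[
X_{2,k}\ge e^{\theta_{2,k}}/2\ge R\qquad\text{and}\qquad|\theta_{2,k}-\theta_{2,l}|>W\quad\text{for all }l\neq k.
\]
Let $\tau$ list these nodes by decreasing $\theta_{2,k}$. Then $X_2$ has shape $(\tau,R)$ and is at most $U_0=De^L$ outside $\tau$.

Except with probability $\epsilon/4$, all later steps are regular. A node outside $\Phi^{s+1}\tau$ is either silenced by $\Phi^s\tau$ or has all its parents outside $\Phi^s\tau$. By induction its count at time $s+3$ is at most $U_{s+1}=D\exp(b+\rho bU_s)$. Take $U=U_h$.
\end{proof}

\subsubsection{Part 1}
Apply Lemma~\ref{lem:enter} with $\epsilon=1/2$ and $h$ equal to the depth. From every initial state, $\|X_{h+2}\|_\infty\le U$ with probability at least $1/2$, so $\Prob(X_{h+3}=0)\ge c$. This is Doeblin's condition, which gives uniform ergodicity \cite[Chapter 16]{meyn}. \qed

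\subsubsection{Part 2}
Say that $\tau$ \emph{extends} $\sigma$ if $\sigma$ is an initial segment of $\tau$. In that case $\Phi\tau$ extends $\Phi\sigma$, and its additional nodes are free for $\sigma$. Call $\sigma$ \emph{saturated} if, for every $s\ge0$ and every extension $\tau$ of $\Phi^s\sigma$, we have $\Phi^r\tau=\Phi^{r+s}\sigma$ for some $r$. Iterates of a saturated ranking are saturated.

Every ranking has an iterate with a saturated extension. To see this, among all extensions of all its iterates choose $\tau$ to maximize the long-run average length of $\Phi^r\tau$. This average exists because orbits are eventually periodic. Any extension of an iterate of $\tau$ is also a competitor, and if it never merged with the orbit of $\tau$ it would have a larger average length. So $\tau$ is saturated. The required iterate occurs within $h_0$ steps, where $h_0$ is the number of rankings.

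Let $\mathcal{E}$ be the event that at some time the state has shape $(\sigma,R_0)$ with $\sigma$ saturated, and all later steps are regular. We claim that, whether or not $\Phi$ is nilpotent,
\begin{equation}
\label{eq:E}
\Prob(\mathcal{E})=1.
\end{equation}
Apply Lemma~\ref{lem:enter} with $\epsilon=1/2$, $h=h_0$ and $R=K^MR_0$. With probability at least $1/2$, the process visits a state of shape $(\sigma,R)$ that is at most $U$ outside $\sigma$, where $\sigma$ has a saturated extension $\tau$. At the first such visit, prescribe the values $K^{M-1}R_0,K^{M-2}R_0,\dots$ in order for the nodes that $\Phi\tau$ appends to $\Phi\sigma$, and zero for the other free nodes. By Lemma~\ref{lem:prop}, with probability at least $c$ the next state has shape $(\Phi\tau,R_0)$ and all later steps from that shape are regular. Thus $\Prob(\mathcal{E})\ge c$ from every initial state. By the Markov property $\Prob(\mathcal{E}\mid\F_t)\ge c$ for all $t$, and L\'evy's zero-one law gives \eqref{eq:E}.

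If $\Phi$ is not nilpotent, the empty ranking is not saturated, so no iterate of a saturated ranking is empty. By \eqref{eq:E} there is a random $t_0$ such that $\|X_{t_0+s}\|_\infty$ is at least the $s$-th iterate of $g$ at $R_0$ for all $s$. In particular there is no stationary law. By Markov's inequality and the Borel--Cantelli lemma, for all large $t$,
\[
\|X_{t+1}\|_\infty\le t^2\exp(b+\rho b\|X_t\|_\infty)\le\exp(2\rho b\|X_t\|_\infty).
\]
Finally, any divergent sequence with $y_{t+1}=e^{\alpha y_t}$ has $\log^*y_t=t+O(1)$, because eventually $\alpha y_{t+1}/2\ge e^{\alpha y_t/2}$ and $2\alpha y_{t+1}\le e^{2\alpha y_t}$. The two bounds give the stated growth. \qed

\subsection{Proof of Theorem \ref{thm:conf}}

Put $d=2\rho+1\le n$, $B_0=B$ and $B_{i+1}=\lceil\exp(B_i^{1/8})\rceil$.

\subsubsection{Part 1}
We work on the following four events.
\begin{itemize}
\item[(E1)] $|X_{t,k}-e^{\theta_{t,k}}|\le\sqrt{ne^{\theta_{t,k}}}$ for all $k$ and $1\le t\le T$.
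\item[(E2)] None of these counts equals one of $B_0,\dots,B_d$.
\item[(E3)] $X_{t,k}\le\max\{n^4,n^6\theta_{t+1,m}^2\}$ whenever $1\le t<T$ and $k$ is a parent of $m$.
\item[(E4)] Let $0\le i<d$, $1\le s\le t-2$, $t<T$, $k\geq1$ and $l\ne k$. Suppose that $Z_{s,k},Z_{t,k}>B_{i+1}$, and that either $l=0$ or $Z_{s,l},Z_{t,l}>B_{i+1}$. Then
\[
\big|\log(Z_{t,k}/Z_{t,l})-\log(Z_{s,k}/Z_{s,l})\big|>6d\log B_i.
\]
\end{itemize}
By Lemma~\ref{lem:pois}, each of (E1) and (E2) fails with probability at most $MT/n\le\delta/1000$.

For (E3), fix $t,m,k$ and condition on $\F_{t-1}$ and the other coordinates of $X_t$. Two offending values $x<x'$ of $X_{t,k}$ satisfy $\beta(x'-x)\le(\sqrt{x}+\sqrt{x'})/n^3$, so $\sqrt{x'}-\sqrt{x}\le n^{-2}$. All offending values exceed $n^4$, so their inverse square roots sum to at most $3n^{-2}$. By Lemma~\ref{lem:pois}, (E3) fails with probability at most $3M^2T/n^2$.

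On (E1), a count above $B$ has a logarithm within $1$ of its log-rate, again by Lemma~\ref{lem:pois}. A violation of (E4) then implies the event of Lemma~\ref{lem:ties} with $L=B_i^{1/8}/2$, $W=7d\log B_i$ and $\xi=\log(Z_{s,k}/Z_{s,l})$, taken as zero when undefined. That event has probability at most $n^3B_i^{-1/16}\log B_i\le n^{-7}$, and there are at most $n^3$ choices of indices. So (E1)--(E4) hold with probability at least $1-\delta/2$.

On these events $w$ satisfies (C1), by Lemma~\ref{lem:pois}. At active times we therefore have $|\theta_{t+1,m}|\le n(1+\log Y_t)$, and (E3) gives (C2). The event $\{t\in\mathcal{T}(u,S(w))\}$ belongs to $\F_t$, so for $v=w$ the exponential of the sum in (C3) has mean one. Hence (C3) fails for a given $m$ and $u$ with probability at most $e^{-\Lambda}$.

Part 2 uses six more inequalities, each failing with probability at most $e^{-\Lambda}$ for a fixed tuple $(m,j,S,\bar v)$ with $|S|\le\rho$ and $\bar v\in\mathcal{G}$. There are at most $M^2|\mathcal{G}|^2$ tuples, and $7M^2|\mathcal{G}|^2e^{-\Lambda}\le\delta/2$. We may therefore assume that (C3) holds for $w$ in every row and that these six inequalities hold for all tuples. \qed

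\subsubsection{Part 2}
Fix $m$ and $v\in\mathcal{C}_m$. Put $\Delta=v-w$, $S=S(v)$ and $J=\{0\}\cup S(w)\cup S$, so that $|J|\le d$. Fix $j$ with $|\Delta_j|\ge1/n$, since otherwise the bound is trivial. From now on all vectors are restricted to $J$, and $e_j$ is the $j$-th unit vector. A vector $z$ is \emph{small} if $\|z\|_\infty\le B$ and \emph{large} otherwise. A time $t$ is classified according to $Z_t$.

We will label certain active times as \emph{misses}. We show that there are few small misses and few large misses, and then that coincidences cannot greatly outnumber misses.

\paragraph{Small times.}
Round each coordinate of $w$ and $v$ down to obtain $u,\bar v\in\mathcal{G}$, and put $\bar\Delta=\bar v-w$. Then $S(u)=S(w)$ and $|\bar\Delta_j|\ge|\Delta_j|/2$. Rounding lowers the inner product with a small $Z_t$ by an amount in $[0,n^{-9}]$.

Let $\mathcal{T}=\mathcal{T}(u,S)$ and $\mu_t=e^{w^\top Z_t}$. For $t\in\mathcal{T}$ we have $\mu_t\le2n^6$, so $Y_t\le3n^6$ by (E1). Hence $\LL_t(w)\le\LL_t(u)+3n^{-3}$ and $\LL_t(v)\le\LL_t(\bar v)+3n^{-3}$, and (C3) gives
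\[
\sum_{t\in\mathcal{T}}\big(\LL_t(w)-\LL_t(\bar v)\big)\le\Lambda+1.
\]
We now use the usual Hellinger argument for likelihood ratios \cite{wongshen}. The Poisson moment generating function gives
\[
\E\big[e^{(\LL_t(\bar v)-\LL_t(w))/2}\,\big|\,\F_t\big]=\exp\Big(-\tfrac12\mu_t\big(e^{\bar\Delta^\top Z_t/2}-1\big)^2\Big)
\]
for each fixed $\bar v$. By Markov's inequality for the corresponding product martingale, except with probability $e^{-\Lambda}$,
\begin{equation}
\label{eq:hell}
\sum_{t\in\mathcal{T}}\mu_t\big(e^{\bar\Delta^\top Z_t/2}-1\big)^2\le\sum_{t\in\mathcal{T}}\big(\LL_t(w)-\LL_t(\bar v)\big)+2\Lambda.
\end{equation}
The right side is at most $4\Lambda$.

Call an active small time a miss if $|\bar\Delta^\top Z_t|\ge|\bar\Delta_j|/2$. A small time outside $\mathcal{T}$ has $\mu_t>n^6$ and so $Y_t\ge n^6/2$. Condition (C1) for $v$ and $w$ then gives $|\bar\Delta^\top Z_t|\le4n^{-2}$, so this time is not a miss. For $t\in\mathcal{T}$, the inequality defining a miss makes the square in \eqref{eq:hell} at least an absolute constant times $\min(1,\Delta_j^2)$. Also $\Prob(Y_t\ge1\mid\F_t)\le\mu_t$. Lemma~\ref{lem:count} therefore gives
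\begin{equation}
\label{eq:small}
\#\{\text{small misses}\}\le C\Lambda/\min(1,\Delta_j^2).
\end{equation}

\paragraph{Large times.}
The \emph{level} of a large vector $z$ with $z_0=1$ is the least $i\ge0$ such that no coordinate lies in $(B_i,B_{i+1}]$. It is less than $d$. The coordinates above $B_{i+1}$ are \emph{huge}, and $z^\circ$ denotes $z$ with its huge coordinates set to zero.

Let $t$ be an active large time of level $i$, and put $H=\|Z_t\|_\infty>n^{200}$. Minimality of the level gives $H>B_{i-1}$ if $i\ge1$, so in all cases $\log B_i\le2H^{1/8}$. Condition (C2) for $v$ and $w$ gives $1+\log Y_t\ge\sqrt{H}/n^4\ge H^{0.48}$. By (C1),
\begin{equation}
\label{eq:exact}
|\Delta^\top Z_t|\le2n/\sqrt{Y_t}\le\exp(-H^{1/4})\le B_i^{-3d}.
\end{equation}
Call $t$ \emph{exceptional} if some huge coordinate $k$ has $|\Delta_k|Z_{t,k}>B_i^{-3d}$. This includes the case in which coordinate $j$ is huge.

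There are at most $2d^3$ exceptional times. At such a time, let $k$ maximize $G=|\Delta_k|Z_{t,k}$ among the huge coordinates. If $G\le B_i^3$, put $l=0$. Otherwise, note that the coordinates that are not huge contribute at most $2bdB_i\le nB_i$ to $\Delta^\top Z_t$. By \eqref{eq:exact}, some huge $l\ne k$ must then have $G/(2d)\le|\Delta_l|Z_{t,l}\le G$. In both cases $\log(Z_{t,k}/Z_{t,l})$ lies within $3d\log B_i$ of a number that depends only on $\Delta,k,l$. By (E4), at most two exceptional times share a triple $(i,k,l)$, which proves the bound.

At the other active large times of level $i$, \eqref{eq:exact} gives $|\Delta^\top Z_t^\circ|\le dB_i^{-3d}$. The span of these vectors $Z_t^\circ$ does not contain $e_j$. If it did, $e_j$ would be a combination of at most $d$ linearly independent ones. They are integer vectors with entries at most $B_i$, so Cramer's rule bounds the coefficients by $(dB_i)^d\le B_i^{2d}$. This would give $|\Delta_j|\le d^2B_i^{-d}<1/n$.

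We turn this into an online count, as in the closure algorithm of \cite{helmbold}. Process even and odd times separately, in increasing order. For each level $i$ keep a subspace $V_i$, initially $\{0\}$. At an active large time of level $i$ with $Z_t^\circ\notin V_i$, add $Z_t^\circ$ to $V_i$. If the enlarged space contains $e_j$, reset it to $\{0\}$. Let $V_{i,t}$ be the space just before time $t$ is processed. It does not contain $e_j$, and for fixed $m,j,S$ it is $\F_{t-1}$-measurable.

Call an active large time of level $i$ a miss if $Z_t^\circ\notin V_{i,t}$ or coordinate $j$ is huge. Each reset follows at most $d$ additions, of which at least one occurred at an exceptional time. For each parity,
\begin{equation}
\label{eq:large}
\#\{\text{large misses}\}\le d(2d^3+d)+2d^3\le3d^4.
\end{equation}

\paragraph{Coincidences force misses.}
Let $\mathcal{H}_t$ be the set of $z\in\mathbb{Z}_+^J$ with $z_0=1$ and $z_j\notin\{B_0,\dots,B_d\}$ such that either
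\begin{itemize}
\item $z$ is small and $|\bar\Delta^\top z|<|\bar\Delta_j|/2$, or
\item $z$ is large of level $i$, $z_j\le B_i$ and $z^\circ\in V_{i,t}$.
\end{itemize}
For a fixed tuple $(m,j,S,\bar v)$ this set is $\F_{t-1}$-measurable. By (E2), every active time with $Z_t\notin\mathcal{H}_t$ is a miss.

The set $\mathcal{H}_t$ cannot contain both $z$ and $z+e_j$. Since $z_j$ is not a threshold, the two vectors would both be small, or both be large with the same level. The first case contradicts the triangle inequality, and the second gives $e_j\in V_{i,t}$.

Condition on $\F_{t-1}$ and on the coordinates of $X_t$ other than $j$. With $a=A_{mj}$ and $\psi(y)=1-e^{-y}$, the conditional probability that $X_{t,j}=x$ and $Y_t\ge1$ has the form
\[
p(x)=\frac{e^{-\lambda}\lambda^x}{x!}\,\psi(\mu e^{ax})
\]
for some $\lambda,\mu>0$. Since $\psi$ is increasing and concave with $\psi(0)=0$, we have $\psi(ye^a)\psi(ye^{-a})\ge e^{-|a|}\psi(y)^2$. So for $x\ge1$, whatever $\lambda$ and $\mu$ are,
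\[
p(x)\le\sqrt{2e^{|a|}p(x-1)p(x+1)}\le\kappa_{mj}\big(p(x-1)+p(x+1)\big).
\]
Sum this over the values $x\ge1$ that put $Z_t$ in $\mathcal{H}_t$. Their neighbors do not, so
\[
\Prob(X_{t,j}\ge1,Y_t\ge1\mid\F_{t-1})\le3\kappa_{mj}\,\Prob(Y_t\ge1,Z_t\notin\mathcal{H}_t\mid\F_{t-1}).
\]
Along each parity, apply the first inequality of Lemma~\ref{lem:count} to the events on the left and the second to those on the right. With \eqref{eq:small} and \eqref{eq:large} this yields
\[
N_{mj}\le C\kappa_{mj}\Big(\frac{\Lambda}{\min(1,\Delta_j^2)}+d^4\Big).
\]
Since $d\le3\rho$ and $\Lambda=O(\rho\log n)$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:learn}}

\subsubsection{Part 1}
By \eqref{eq:E}, the process eventually takes regular steps along one of the finitely many periodic orbits of saturated rankings. Fix such an orbit. If for every $\sigma$ on it either $\sigma$ silences $j$ or $\Phi\sigma$ silences $m$, then coincidences stop once the orbit is followed. This cannot happen when $\Phi$ is nilpotent or $A$ has no negative entry, because then no periodic ranking silences any node.

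Otherwise choose $\sigma$ on the orbit such that $\sigma$ does not silence $j$ and $\Phi\sigma$ does not silence $m$. By saturation and periodicity there is an $h$ with $\Phi^h\tau=\Phi^{h+2}\sigma=\sigma$ for every extension $\tau$ of $\Phi^2\sigma$. Take $U$ from Lemma~\ref{lem:enter} with this $h$, $\epsilon=1/4$ and $R=R_0$, and put $R'=\max(R_0,2U)$.

Suppose that $X_0$ has shape $(\sigma,R')$. With probability at least $1/2$, the event of Lemma~\ref{lem:enter} holds and the first $h+2$ steps are regular. Then both $\tau$ and $\Phi^2\sigma$ list the largest coordinates of $X_2$ in decreasing order. The counts on $\Phi^2\sigma$ exceed $U$, so $\tau$ extends $\Phi^2\sigma$. It follows that $X_{h+2}$ has shape $(\sigma,R')$ and is at most $U$ outside $\sigma$. Apply part 2 of Lemma~\ref{lem:prop} twice, prescribing the value 1 for every free node. With probability at least $c$ we get $X_{h+3,j}\ge1$ and $X_{h+4,m}\ge1$.

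Thus, whenever $X_t$ has shape $(\sigma,R')$, a coincidence at time $t+h+3$ has probability at least $c$ given $\F_t$. If the orbit is eventually followed, such times $t$ have positive lower density. The strong law for bounded martingale differences, applied on each residue class modulo $h+4$, gives $\liminf N_{mj}(T)/T>0$.

Finally, use the estimator of Section~\ref{sec:form} with $\rho=M$, $b=T$, $\beta=1/T$ and $\delta=T^{-2}$. These values are valid for all large $T$, and $\log n=O(\log T)$. Theorem~\ref{thm:conf} and the Borel--Cantelli lemma give the rate. \qed

\subsubsection{Part 2}
Let $Q_T=\sum_{t<T}X_{t,j}X_{t+1,m}$, so that $\mathcal{N}=\{Q_\infty<\infty\}$. Lowering $a$ to $a'$ does not raise any conditional rate. The density of $\Prob_{a'}$ with respect to $\Prob_a$ on $\F_T$ is therefore at least $e^{-(a-a')Q_T}$. Hence, for every $r$,
\[
\Prob_{a'}(F)\ge e^{-(a-a')r}\,\Prob_a(F\cap\{Q_\infty\le r\})
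\]
for all $F\in\bigcup_T\F_T$, and then for all events $F$ by the monotone class theorem. This proves absolute continuity.

If $\Prob_a(\mathcal{N}\cap\{\tilde a_T\to a\})>0$, then $\Prob_{a'}(\tilde a_T\to a)>0$ for every integer $a'<a$. The events $\{\tilde a_T\to a\}$ are disjoint, so each integer $a'$ allows only countably many such $a$. \qed

\subsection{Proof of Corollary \ref{cor:sparse}}

We remove the dependence on $M$ from Lemma~\ref{lem:enter}. Fix a node $k$, and let $\mathcal{W}_r$ be the set of nodes with a directed path of length at most $r$ to $k$. The law of $X_{h+2,k}$ is the same in the subnetwork induced on $\mathcal{W}_{h+2}$, which has at most $(\rho+1)^{h+2}$ nodes.

Let $\Psi$ be the ranking map of this subnetwork and $\tau$ one of its rankings. Which nodes of a set are excited, and in what order, depends only on the ranking induced on their parents. By induction, $\Psi^s\tau$ and $\Phi^s\tau$ induce the same ranking on $\mathcal{W}_{h-s}$. So $k$ is not in $\Psi^h\tau$. Lemma~\ref{lem:enter} for the subnetwork gives $U=U(\rho,b,\beta,h)$ such that, from every initial state,
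\[
\Prob(X_{h+2,k}>U)\le\frac{1}{2\rho(\rho+1)}.
\]

Let $P$ consist of $j$ and the parents of $m$. With probability at least $1/2$, all parents of nodes in $P$ have counts at most $U$ at time $h+2$. So with probability at least $c=c(\rho,b,\beta,h)$, all nodes of $P$ have count 1 at time $h+3$ and $X_{h+4,m}\ge1$. Lemma~\ref{lem:count}, applied to blocks of $h+4$ steps, shows that with probability at least $1-\delta$,
\[
\min_{m,j}N_{mj}\ge\frac c2\Big\lfloor\frac{T}{h+4}\Big\rfloor-\log\frac{M^2}{\delta}.
\]
Theorem~\ref{thm:conf} now gives the entrywise bound. For $C_1$ large every error is below $\beta/2$, which gives the remaining claims. \qed

\subsection{Proof of Theorem \ref{thm:lags}}

Let $b\ge1$ bound all parameters in absolute value. Let $\beta\le1$ be a positive lower bound on the magnitudes of the weights and on the gaps within each column, and put $K=8qMb/\beta$. A \emph{window} is a block of $q$ consecutive vectors. Its \emph{leader}, if there is one, is an entry that is at least $R$ and at least $K$ times every other entry. Here $R$ is a large constant.

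Suppose that $x=X_{t-r,j}$ leads the window preceding time $t$. As in \eqref{eq:dom}, $|\theta_{t,m}-A^{(r)}_{mj}x|\le\beta x/4$ for all $m$. The argument of Lemma~\ref{lem:prop} gives the following, except with probability $5M/g(x)$. If column $j$ of $A^{(r)}$ is negative, then $X_t=0$. Otherwise a new leader, of size at least $g(x)\ge Kx$, is born at the node receiving the largest weight in that column.

So, barring failures, a leader born at $j$ is followed by zero vectors until a leader is born at $f(j)$. If $f(j)$ is undefined, it is followed by $q$ zero vectors. Along a cycle of $f$ the failure probabilities sum to less than one for large $R$, so the chain escapes to infinity with positive probability. It is irreducible, and hence transient.

Now suppose that $f$ has no cycle, and put $T_0=q(M+3)$. Start from the window ending at time $2q$. Barring failures, within $q$ steps either a leader is born or a leaderless window occurs. A birth leads to the zero window within $qM$ further steps. For large $R$, a leaderless window within the times $(q,T_0]$ therefore occurs with probability at least $3/4$. We show that, for some $U\ge R$, all such windows are bounded by $U$ with probability at least $3/4$.

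Choose $1=L_0<L_1<\dots<L_q$, and assume the event in part 2 of Lemma~\ref{lem:pois}, with $n=1000MT_0$, for all counts at times $1,\dots,T_0$. A leaderless window with an entry above $U$ has two different entries $X_{s,l}$ and $X_{t,k}$, with $s\le t$, that exceed $U/K$ and are within a factor $K$. If $U$ is large enough in terms of $L_q$, then
\[
|\theta_{t,k}-\theta_{s,l}|\le\log K+2,\qquad\theta_{t,k}>b+qMbL_q,\qquad X_{s,l}>L_q.
\]
By the second inequality there is a least $r\in\{1,\dots,q\}$ such that $X_{t-r,p}>L_r$ for some $p$. By the third, either $s=t$ or $s\le t-r$.

Delete from $\theta_{t,k}-\theta_{s,l}$ the terms involving counts after time $t-r$. This changes it by at most $2qMbL_{r-1}$. Given the other counts up to time $t-r$, what remains is an affine function of $X_{t-r,p}$ with slope at least $\beta$ in absolute value. By part 1 of Lemma~\ref{lem:pois}, each choice of $(s,t,k,l,r,p)$ contributes probability $O(L_{r-1}/\sqrt{L_r})$. The total is below $1/8$ if the $L_r$ grow fast enough.

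Thus from every initial window, a window bounded by $U$ occurs by time $T_0$ with probability at least $1/2$. With probability at least $c$, all counts after the first such window vanish up to time $T_0+q$. This is Doeblin's condition. \qed

\section{Discussion}
\label{sec:disc}

Theorem~\ref{thm:stab} concerns the infinite time horizon. An unstable network with weak excitation may behave normally for a long time before it explodes. Theorem~\ref{thm:conf} applies during that period, so the instability of a model does not invalidate inference from a finite recording.

The order $\log M/N_{mj}$ of the squared error cannot be improved in general. Take $\nu=0$ and $X_0=0$, and let the only edge be $A_{1j}=-u$ for an unknown $j\ge2$. Each of these laws is within Kullback--Leibler divergence $Tu^2$ of the empty network. Fano's inequality prevents reliable identification of $j$ when $u^2$ is a small multiple of $\log M/T$, while $N_{1j}$ is of order $T$. We do not claim that the powers of $\rho$ in Theorem~\ref{thm:conf} are optimal.

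\subsection{Dependence on the in-degree}
The star network in \cite{hall} suggests that an error bound exponential in $\rho$ may be unavoidable, since a node with many inhibitory parents rarely fires. Theorem~\ref{thm:conf} shows that rare coincidences are the only source of such a factor. Measured in coincidences, the cost is polynomial in $\rho$. Measured in time it can be enormous, and we have not tried to control the constants in Corollary~\ref{cor:sparse}.

\subsection{Tied weights}
\label{sec:ties}
Without Assumption~\ref{as}, no stability criterion can depend on $A$ alone. Let $M=2$, let both rows of $A$ equal $(1,-1)$, and put $D_t=X_{t,1}-X_{t,2}$. If $\nu_1\le\nu_2$, then $D_{t+1}\le0$ with probability at least $1/2$ from every state, which gives Doeblin's condition. If $\nu_1>\nu_2$, Chebyshev's inequality gives $D_{t+1}\ge ce^{D_t}$ except with probability $O(e^{-D_t})$, and the process is transient.

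\subsection{Computation}
The criterion of Theorem~\ref{thm:lags} can be checked in linear time. That of Theorem~\ref{thm:stab} involves exponentially many rankings, and it is unlikely to have an efficient equivalent.

\begin{proposition}
\label{prop:pspace}
Deciding whether an integer matrix satisfying Assumption~\ref{as} defines a stable process is PSPACE-complete, even when all entries lie in $\{-1,0,1,2,3\}$ and no column contains both signs.
\end{proposition}

For each support, (C1)--(C3) are $n^{O(\rho)}$ convex constraints, and there are at most $(M+1)^\rho$ supports. The estimation problem thus has polynomial size for fixed $\rho$, but our estimator is not a practical replacement for the single convex program of \cite{hall}.

\section{Conclusions}

The log-linear Poisson autoregression can accommodate excitation. Apart from tied weights, it is stable exactly when every ranking of the nodes dies out under $\Phi$. Whether or not it is stable, a weight can be learned exactly when its source and target keep firing in succession, and the number of such events controls the error. Three questions remain open here: a stability criterion for tied weights, the case of sparse networks with several lags, and an estimator that attains Theorem~\ref{thm:conf} in time polynomial in $\rho$.

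\section{Appendix}

\subsection{Supplementary Lemmas}

\begin{lemma}
\label{lem:pois}
Let $Y\sim\Poisson(\mu)$ with $\mu>0$.
\begin{enumerate}
\item $\Prob(Y=y)\le y^{-1/2}$ for every integer $y\ge1$.
\item Let $n\ge1000$. The event $|Y-\mu|\le\sqrt{n\mu}$ has probability at least $1-1/n$. On this event, $Y\ge1$ implies $|\log(Y/\mu)|\le n/\sqrt{Y}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The probability in part 1 is largest at $\mu=y$, where Stirling's bound applies. The probability in part 2 follows from Chebyshev's inequality. If $\mu\ge4n$, then $Y/\mu\in[1/2,3/2]$ and $|\log(Y/\mu)|\le2\sqrt{n/\mu}\le n/\sqrt{Y}$. If $\mu<4n$, then $Y\le6n$, and $Y\ge1$ forces $\mu\ge1/(4n)$. Hence $1/(4n)\le Y/\mu\le1+2n$, and $\log(4n)\le\sqrt{n/6}\le n/\sqrt{Y}$.
\end{proof}

\begin{lemma}
\label{lem:count}
Let $I_1,\dots,I_r$ be indicators adapted to a filtration, and let $p_t$ be the conditional mean of $I_t$ given the preceding $\sigma$-field. For $x>0$, each of
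\[
\sum_tI_t\le2\sum_tp_t+x\qquad\text{and}\qquad\sum_tp_t\le2\sum_tI_t+2x
\]
fails with probability at most $e^{-x}$.
\end{lemma}

\begin{proof}
Both $e^{I_t-2p_t}$ and $e^{p_t/2-I_t}$ have conditional mean at most one. Apply Markov's inequality to their products over $t$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pspace}}

By Theorem~\ref{thm:stab} the problem is nilpotency of $\Phi$. This can be decided in polynomial space by iterating $\Phi$ for $(M+1)!$ steps from each ranking.

For hardness we encode a machine that must halt from every configuration, as in other reductions to stability \cite{baeumer}. A \emph{queue machine} has finitely many states, a halting state $*$, and a queue of exactly $r$ bits, with $r$ given in unary. In a state $u\ne*$ it removes the oldest bit $y$, appends a bit $o(u)$, and moves to the state $\gamma(u,y)$.

Deciding whether it halts from every configuration is PSPACE-hard, by the standard clock argument. Given a polynomial-space Turing machine and an input, consider strings consisting of a configuration and a cyclic counter whose period exceeds the running time. Let $F$ increase the counter and advance the configuration, leaving invalid or terminal configurations unchanged. When the counter wraps around, $F$ restores the initial configuration.

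A queue machine of polynomial size can evaluate a circuit for $F$ gate by gate in an endless loop. Its state records the gate, the position in the queue and a bounded number of bits. Let it halt when the stored configuration is accepting. From any configuration it either halts or completes its current pass and then iterates $F$ correctly. If the input is accepted, every run halts. If not, the run from the initial configuration never halts.

We build a network with \emph{control nodes} $(u,y)$, for all states $u$ and bits $y$, and \emph{delay nodes} $d_1,\dots,d_r$. The nonzero weights are as follows.
\begin{itemize}
\item For $u\neq*$, node $(u,y)$ sends weight $2$ to $(\gamma(u,0),0)$ and weight $1$ to $(\gamma(u,1),1)$. If $o(u)=1$, it also sends weight $3$ to $d_1$.
\item For $i<r$, node $d_i$ sends weight $1$ to $d_{i+1}$. Node $d_r$ sends weight $-1$ to every node $(u,0)$.
\item Each node $(*,y)$ sends weight $-1$ to every node.
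\end{itemize}
A ranking that contains a control node encodes a configuration. The state $u$ is read from its first control node, and the $i$-th newest bit is 1 exactly when $d_i$ precedes that node. Every configuration arises in this way.

If $u\ne*$ and $y$ is the oldest bit, the first control node of $\Phi\sigma$ is $(\gamma(u,y),y)$. It is preceded exactly by the shifted delay nodes and, if $o(u)=1$, by $d_1$. So $\Phi$ performs one step of the machine. If $u=*$, then $\Phi\sigma$ contains only delay nodes, and any such ranking dies out within $r$ steps. Hence $\Phi$ is nilpotent exactly when the machine halts from every configuration. \qed

\begin{thebibliography}{99}

\bibitem{truccolo} W. Truccolo, U. T. Eden, M. R. Fellows, J. P. Donoghue, and E. N. Brown, ``A point process framework for relating neural spiking activity to spiking history, neural ensemble, and extrinsic covariate effects,'' \emph{Journal of Neurophysiology}, vol. 93, 2005.

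\bibitem{pillow} J. W. Pillow, J. Shlens, L. Paninski, A. Sher, A. M. Litke, E. J. Chichilnisky, and E. P. Simoncelli, ``Spatio-temporal correlations and visual signalling in a complete neuronal population,'' \emph{Nature}, vol. 454, 2008.

\bibitem{gerhard} F. Gerhard, M. Deger, and W. Truccolo, ``On the stability and dynamics of stochastic spiking neuron models: Nonlinear Hawkes process and point process GLMs,'' \emph{PLoS Computational Biology}, vol. 13, 2017.

\bibitem{chen} Y. Chen, Q. Xin, V. Ventura, and R. E. Kass, ``Stability of point process spiking neuron models,'' \emph{Journal of Computational Neuroscience}, vol. 46, 2019.

\bibitem{zeger} S. L. Zeger and B. Qaqish, ``Markov regression models for time series: A quasi-likelihood approach,'' \emph{Biometrics}, vol. 44, 1988.

\bibitem{fokianos} K. Fokianos and D. Tj{\o}stheim, ``Log-linear Poisson autoregression,'' \emph{Journal of Multivariate Analysis}, vol. 102, 2011.

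\bibitem{fokianos2} K. Fokianos, B. St{\o}ve, D. Tj{\o}stheim, and P. Doukhan, ``Multivariate count autoregression,'' \emph{Bernoulli}, vol. 26, 2020.

\bibitem{bremaud} P. Br\'emaud and L. Massouli\'e, ``Stability of nonlinear Hawkes processes,'' \emph{Annals of Probability}, vol. 24, 1996.

\bibitem{raad} M. B. Raad and E. L\"ocherbach, ``Stability for Hawkes processes with inhibition,'' \emph{Electronic Communications in Probability}, vol. 25, 2020.

\bibitem{costa} M. Costa, P. Maillard, and A. Muraro, ``(Almost) complete characterization of stability of a discrete-time Hawkes process with inhibition and memory of length two,'' arXiv:2305.08498, 2023.

\bibitem{baeumer} B. Baeumer and C. Kresin, ``Undecidability of stationarity for signed ReLU Hawkes processes,'' arXiv:2612.04766, 2026.

\bibitem{bielecki} T. R. Bielecki, J. Jakubowski, M. Kirchner, and M. Nieweg{\l}owski, ``Loglinear Hawkes processes: Existence, nonexplosion, stability and moment bounds,'' arXiv:2507.11265, 2025.

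\bibitem{hall} E. C. Hall, G. Raskutti, and R. M. Willett, ``Inference of high-dimensional autoregressive generalized linear models,'' arXiv:1605.02693, 2016.

\bibitem{mark} B. Mark, G. Raskutti, and R. Willett, ``Network estimation from point process data,'' arXiv:1802.04838, 2018.

\bibitem{linker} J. Linkerh\"agner, M. Bortolasi, L. Baldassari, M. V. de Hoop, and I. Dokmani\'c, ``On minimal observation time for recovering latent Hawkes networks,'' arXiv:2605.08400, 2026.

\bibitem{laiwei} T. L. Lai and C. Z. Wei, ``Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems,'' \emph{Annals of Statistics}, vol. 10, 1982.

\bibitem{simchowitz} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{Proc. COLT}, 2018.

\bibitem{dai} J. G. Dai, ``On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models,'' \emph{Annals of Applied Probability}, vol. 5, 1995.

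\bibitem{takacs} L. Tak\'acs, ``On Cayley's formula for counting forests,'' \emph{Journal of Combinatorial Theory, Series A}, vol. 53, 1990.

\bibitem{meyn} S. P. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, Springer, 1993.

\bibitem{wongshen} W. H. Wong and X. Shen, ``Probability inequalities for likelihood ratios and convergence rates of sieve MLEs,'' \emph{Annals of Statistics}, vol. 23, 1995.

\bibitem{helmbold} D. Helmbold, R. Sloan, and M. K. Warmuth, ``Learning integer lattices,'' \emph{SIAM Journal on Computing}, vol. 21, 1992.

\end{thebibliography}
\end{document}
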